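# Off-Policy Evaluation without a Mixing Time: $2S-1$ Behavior Policies Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

We study average-reward off-policy evaluation from independent stationary transitions of several behavior policies, and ask whether these policies can achieve anything that their mixed policy cannot. They can remove the mixing time $\tau$ from the problem. Suppose that there are $S$ states, that all policies are randomized with full support, and that each behavior policy differs from the target in every state. With any $2S-2$ or fewer behavior policies, the minimax error from $N$ transitions has order $\min\{1,\sqrt{\tau/N}\}$. With $2S-1$ policies on a line through the target it has order $1/\sqrt N$, uniformly over all communicating environments. Pooling the same data restores the slower rate. We also find the exact threshold for every number of rarely visited states, show that the sample complexity is exponential only in that number, and decide the question for arbitrary behavior policies in generic environments by a counting condition.

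## 1 Introduction

Decision logs often describe many independent units, such as patients, customers or machines, that have been served for a long time by one of several policies. Each unit is observed briefly. Off-policy policy evaluation (OPPE) uses such logs to predict the long-run reward of a new policy. This is hardest when the system mixes slowly, because the transitions that decide the long-run outcome seldom appear in the data.

The standard methods learn a stationary distribution correction from the observed transitions (Liu et al., 2018). For multiple behavior policies, Chen et al. (2019) showed that pooled transitions are distributed as those of one *mixed policy*, and built their EMP estimator on this fact. Kallus et al. (2021) later found that the identity of the behavior policy does not enter their efficiency bound. Both results suggest that several behavior policies are worth as much as their mixture.

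In this paper we show that they can be worth much more. The stationary distribution of each behavior policy reflects the slow transitions even if none is observed, and finitely many such distributions determine that of the target. Our main result (Theorem 1) is that if the policies differ from the target on $n$ states and at most $k$ states are rare, then exactly
$$n+1+\min\{n,k,S-2\}$$
behavior policies are needed for an error independent of the mixing time. We then show that pooling destroys this gain (Theorem 2), quantify the sample complexity (Theorem 3), and treat arbitrary behavior policies (Theorem 4). All proofs are in the appendices.

## 2 Background and Related Work

### 2.1 Infinite-horizon Off-policy Policy Evaluation

The state space $\mathcal S$ has $S\ge2$ elements and there are $A$ actions. The reward $r(s,a)\in[0,1]$ is known, and the transition kernel $T$ is unknown. Unless stated otherwise, **all policies give positive probability to every action**, and all environments are communicating. Each policy $\sigma$ then has an irreducible transition matrix $P_\sigma$, a stationary distribution $d_\sigma$, and an occupancy measure $\mu_\sigma(s,a)=d_\sigma(s)\sigma(a|s)$. The goal is to estimate $R_\pi=\sum_{s,a}\mu_\pi(s,a)r(s,a)$ for a target $\pi$.

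A *design* consists of known behavior policies $\pi_1,\dots,\pi_m$ and proportions $w_j>0$ summing to one. Write $d_j=d_{\pi_j}$ and $\mu_j=\mu_{\pi_j}$. The data are $N$ independent draws
$$(j,s,a,s')\sim w_j\,d_j(s)\,\pi_j(a|s)\,T(s'|s,a).$$
*Pooled* data omit the label $j$. For a class $\mathcal C$ of environments, let
$$\mathfrak R_N(\mathcal C)=\sup_r\ \inf_{\hat R}\ \sup_{T\in\mathcal C}\ \mathbb E|\hat R-R_\pi|,$$
and define $\mathfrak R^{\rm pool}_N(\mathcal C)$ in the same way for pooled data.

Fix $0<\kappa\le1/(4S)$. A state is *rare* if one of $d_\pi,d_1,\dots,d_m$ gives it mass below $\kappa$. For $8\le\tau\le\infty$, let $\mathcal M(k,\tau)$ be the class of environments with at most $k$ rare states in which $P_\pi$ has total variation mixing time at most $\tau$. Thus $\mathcal M(S,\infty)$ is the class of all communicating environments.

The constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, may depend on $S,A,\kappa,\pi$ and the design. They never depend on $N$ or $\tau$, and they are uniform over the environments considered.

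### 2.2 Policy Evaluation from Transitions

For a fixed environment, root-$N$ and efficient OPPE are well understood (Kallus and Uehara, 2022). The result of Kallus et al. (2021) on multiple behavior policies is also asymptotic at a fixed environment. It is proved for bandits and extended to infinite horizons.

Guarantees that are uniform over environments typically involve a mixing time (Hu and Wager, 2023; Mehrabi and Wager, 2024). For policy optimization from sampled transitions, linear dependence of the sample complexity on the mixing time is necessary (Jin and Sidford, 2021). We avoid this dependence by using the fact that each sampling distribution $d_j$ is itself a function of $T$.

### 2.3 Information in Stationary Distributions

Equilibrium samples have been used to estimate rare transition rates of one chain (Trendelkamp-Schroer and Noé, 2016). Chen and Ma (2026) determine when they improve next-state prediction.

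The closest algebraic precedent is due to Ortner (2005, 2007), who gives linear relations among the stationary distributions of deterministic policies that choose between two actions in a few states. Related identities appear in physics (Harunari et al., 2024; Bebon and Speck, 2026; *Stationary Invariants of Perturbed Markov Networks*, 2026). Exact identities do not settle our question, because their coefficients can involve states too rare to observe. This is why our threshold can be almost twice the dimension count $n+1$. Interpolation across treatment probabilities is used for network experiments by Cortez et al. (2022).

## 3 Single Behavior Policy

We first record the rate that transitions provide. It is available for every design, even after pooling.

**Proposition 1.** For every design,
$$\mathfrak R_N(\mathcal M(k,\tau))\le\mathfrak R_N^{\rm pool}(\mathcal M(k,\tau))\le C\min\{1,\sqrt{\tau/N}\}.$$
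For a single behavior policy $\pi_1\ne\pi$, this order is exact.

In particular, one behavior policy different from the target does not allow uniformly consistent evaluation without a mixing assumption, even if no state is rare.

## 4 Multiple Behavior Policies

### 4.1 Signed Mixed Policies

The mixed policy of Chen et al. (2019) is
$$\pi_0(a|s)=\frac{\sum_jw_jd_j(s)\pi_j(a|s)}{\sum_jw_jd_j(s)}.$$
Suppose that we allow negative weights and require the result to equal the target.

**Proposition 2.** A vector $\lambda\in\mathbb R^m$ satisfies $\sum_j\lambda_j\mu_j=\mu_\pi$ if and only if
$$\sum_j\lambda_j=1,\qquad \sum_j\lambda_jd_j(s)\big(\pi_j(a|s)-\pi(a|s)\big)=0\quad\text{for all }s,a. \tag{1}$$

When (1) is solvable, we call $\pi$ a *signed mixed policy*. These equations involve no transitions, which suggests an estimator that uses only the pairs $(j,s)$.

Let $\tilde d_j(s)$ be the number of draws with label $j$ and state $s$, divided by $Nw_j$. Choose a communicating kernel $T'$ whose stationary distributions $d'_j$ minimize $\max_j\|d'_j-\tilde d_j\|_1$ to within $N^{-1/2}$. Report the average reward of $\pi$ in $T'$. We call this *stationary matching*. It needs no knowledge of $\tau$, $k$ or $\kappa$.

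### 4.2 How Many Behavior Policies Are Needed

Fix a set $D$ of $n\ge1$ states. A design is *off-target on $D$* if $\pi_j(\cdot|s)\ne\pi(\cdot|s)$ for all $j$ and all $s\in D$. An example is a *line design*,
$$\pi_j=(1-t_j)\pi+t_jb,\qquad 0<t_1<\dots<t_m\le1,$$
where the policy $b$ differs from $\pi$ exactly on $D$. Such designs arise when one policy is run at several exploration rates.

**Theorem 1.** Let $m^*=n+1+\min\{n,k,S-2\}$.

**(a)** Every design that is off-target on $D$ and has $m<m^*$ satisfies
$$\mathfrak R_N(\mathcal M(k,\tau))\asymp\min\{1,\sqrt{\tau/N}\}.$$

**(b)** Every line design with $m\ge m^*$ satisfies
$$\mathfrak R_N(\mathcal M(k,\tau))\asymp1/\sqrt N,$$
including at $\tau=\infty$. Stationary matching attains this rate.

For $n=S$, the threshold is $S+1$ when no state is rare. Each rare state costs one more policy, up to $2S-1$. If the target changes decisions in only $n$ states, then $2n+1$ policies suffice however large the state and action spaces are.

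**Remark.** Full support of the target cannot be dropped. Take two states, and let the target always play an action that moves $1\to2$ with probability $\epsilon x$ and $2\to1$ with probability $\epsilon(1-x)$. Let the other action reset the state uniformly. Then $d_\pi(2)=x$. For any design of fully supported policies, the law of the data tends to a limit independent of $x$ as $\epsilon\to0$.

### 4.3 Why Pooling Is Harmful

The gain in Theorem 1(b) depends on the labels.

**Theorem 2.** If $n\ge2$, every line design, with any number of policies and any proportions, satisfies
$$\mathfrak R_N^{\rm pool}(\mathcal M(k,\tau))\asymp\min\{1,\sqrt{\tau/N}\}\qquad\text{for all }k\ge0.$$

For these designs with $m\ge m^*$, discarding the labels multiplies the sample complexity by a factor of order $\tau$. This holds for every pooled estimator, including EMP, even when the behavior policies are known.

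### 4.4 Dependence on the Size of the Problem

The constants in Theorem 1 depend on the size of the problem. With a different design they become polynomial, except in the number of rare states.

Suppose that $1/L\le b/\pi\le L$. Put $\sigma_i=(1-t_i)\pi+t_ib$, where $t_i=\frac12+\frac{i}{4k}$ for $0\le i\le2k$, and $t_0=\frac12$ if $k=0$. For $s\in D$, let $\sigma_i^s$ equal $(\sigma_i+\pi)/2$ at $s$ and $\sigma_i$ elsewhere. The *star design* uses these $m=(2k+1)(n+1)$ policies in equal proportions. It is off-target on $D$ and does not depend on which states are rare.

**Theorem 3.** **(a)** For the star design, stationary matching gives
$$\mathfrak R_N(\mathcal M(k,\infty))\le\frac{153\,L\,(11L^2)^{2k}\,m}{\kappa^3}\sqrt{\frac SN}.$$
For $k=0$, a linear program attains the same bound.

**(b)** Let $n=k\ge1$, $S=k+2$ and $A=2$, with $\pi$ uniform. Every design with $\pi_j(1|s)\le7/16$ for all $j$ and $s\in D$ satisfies
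$$\mathfrak R_N(\mathcal M(k,\infty))\ge c_0\min\{1,(8/7)^k/\sqrt N\},$$
where $c_0>0$ is absolute. This includes the star design with $b(1|s)=1/4$ on $D$.

When no state is rare, the minimum number $n+1$ of policies therefore gives polynomial sample complexity and running time with no mixing assumption.

### 4.5 Arbitrary Behavior Policies

Now let $\pi,\pi_1,\dots,\pi_m$ be arbitrary distinct policies. For a nonempty set $I$ of policies, define
$$\operatorname{dof}(I)=1+\sum_{s}\dim\operatorname{aff}\{\sigma(\cdot|s):\sigma\in I\}.$$
Call $J$ *sparse* if $|I|\le\operatorname{dof}(I)$ for every nonempty $I\subseteq J$. Consider the condition

$(\star)$ some sparse set of behavior policies is no longer sparse when $\pi$ is added.

**Theorem 4.** The following hold for Lebesgue-almost every kernel $T_0$.

**(a)** A subset of $\{\pi,\pi_1,\dots,\pi_m\}$ has linearly independent occupancy measures if and only if it is sparse. Hence $\pi$ is a signed mixed policy if and only if $(\star)$ holds.

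**(b)** For a sufficiently small neighborhood $U$ of $T_0$, let $U_\epsilon$ consist of the slowed kernels $(1-\epsilon)\mathbf 1\{s'=s\}+\epsilon T(s'|s,a)$ with $T\in U$. Uniformly in $\epsilon\in(0,1]$ and $N$, with constants that may depend on $T_0$ and $U$,
$$\mathfrak R_N(U_\epsilon)\asymp\begin{cases}N^{-1/2}&\text{if }(\star)\text{ holds},\\ \min\{1,(\epsilon N)^{-1/2}\}&\text{otherwise.}\end{cases}$$

The count in (a) is the one given by iterating Lovász's (1977) geometric Dilworth truncation. We prove it directly from the Poisson equation.

For example, suppose that the policies agree outside $D$ and are in general position on $D$. Then $(\star)$ holds exactly when $m\ge n(A-1)+1$. On a line it holds exactly when $m\ge n+1$.

## 5 Conclusion

Labeled stationary data from enough behavior policies remove the mixing time from off-policy evaluation, and we have determined how many are enough. The results use independent units that are already in equilibrium, so they do not shorten the burn-in of a single trajectory. Two questions remain. Which designs other than lines attain the threshold of Theorem 1 when rare states are present? Can the threshold be lowered by choosing behavior policies adaptively?

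## Appendix A: Preliminaries and Proofs of the Propositions

Distributions are row vectors, and primes refer to a second environment $T'$. Put $Z_\sigma=(\mathrm{Id}-P_\sigma+\mathbf 1d_\sigma)^{-1}$, so that $Z_\sigma\mathbf 1=\mathbf 1$.

The Markov chain tree theorem (Anantharam and Tsoucas, 1989) states that $d_\sigma(u)=p_u(\sigma)/\sum_vp_v(\sigma)$. Here $p_u(\sigma)$ is the sum, over spanning trees directed toward $u$, of the product of the entries of $P_\sigma$ on the edges. Each row of $P_\sigma$ enters each product at most once.

The next lemma collects standard perturbation facts (Schweitzer, 1968; O'Cinneide, 1993).

**Lemma 1.** Let $\sigma,\eta$ be policies.

1. If they differ in at most $q$ states and $1/L\le\sigma/\eta\le L$, then $p_u(\sigma)/p_u(\eta)\in[L^{-q},L^q]$ and $d_\sigma(u)/d_\eta(u)\in[L^{-2q},L^{2q}]$.
2. $d_\sigma-d_\eta=d_\sigma(P_\sigma-P_\eta)Z_\eta$.
3. If $|\sigma(\cdot|s)-\eta(\cdot|s)|\le L\eta(\cdot|s)$, then $d_\eta(s)\,|[(P_\sigma-P_\eta)Z_\eta](s,u)|\le2L\,d_\eta(u)$.

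*Proof.* For item 1, compare the tree sums term by term. For item 2, multiply on the right by $Z_\eta^{-1}$. For item 3, replace $\eta$ by $\eta+x(\sigma-\eta)$ at $s$ alone. At $x=0$, each $p_v$ has logarithmic derivative at most $L$ in absolute value. Hence $|\partial_xd(u)|\le2Ld_\eta(u)$. By item 2, $|\partial_xd(u)|$ is the left side of the claim. ∎

**Lemma 2.** Fix $\epsilon\in(0,1]$ and a smooth family $T_x\in\mathcal C$, $|x|\le c$. Suppose that every value of one observation has probability at least $c\epsilon$, and that the $x$-derivative of this probability is at most $C\epsilon$ in absolute value. Suppose also that $|d^x_\pi(v)-d^0_\pi(v)|\ge c|x|$ for some state $v$. Then the minimax risk is at least a constant times $\min\{1,(\epsilon N)^{-1/2}\}$.

*Proof.* The $\chi^2$ divergence of one observation under $T_x$ from one under $T_0$ is $O(\epsilon x^2)$. The KL divergence of the samples is therefore $O(N\epsilon x^2)$. Take $x$ to be a small multiple of $\min\{1,(\epsilon N)^{-1/2}\}$, and apply Le Cam's two-point bound with $r=\mathbf 1\{s=v\}$. ∎

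**Error of the matching step.** For the kernel $T'$ chosen by stationary matching, put $\delta=\max_j\|d'_j-d_j\|_1$. Then $\delta\le2\max_j\|\tilde d_j-d_j\|_1+N^{-1/2}$. Since $\mathbb E\|\tilde d_j-d_j\|_1^2\le S/(Nw_j)$,
$$\mathbb E\delta\le3\Big(\frac SN\sum_jw_j^{-1}\Big)^{1/2}. \tag{2}$$

**Proof of Proposition 1.** The lower bound is the case $m=1$ of Theorem 1(a), proved in Appendix B.2. For the upper bound we may assume $\tau<\infty$.

Let $Q$ be the pooled law of $(s,a,s')$ and $\hat Q$ the empirical law. Choose a communicating $T'$ that minimizes $\|\sqrt{Q'}-\sqrt{\hat Q}\|_2$ to within $N^{-1/2}$. Since $\mathbb E\|\sqrt{\hat Q}-\sqrt Q\|_2^2\le S^2A/N$, the distance $H=\|\sqrt{Q'}-\sqrt Q\|_2$ satisfies $\mathbb EH\le C/\sqrt N$.

Let $r_\pi(s)=\sum_a\pi(a|s)r(s,a)$ and $h=\sum_{i\ge0}P_\pi^i(r_\pi-R_\pi)$. Then $h-P_\pi h=r_\pi-R_\pi$ and $\|h\|_\infty\le2\tau$. Define
$$g(s,a,s')=\frac{\mu'_\pi(s,a)}{Q'(s,a)}\big(h(s')-Th(s,a)\big).$$
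We have $\mathbb E_Qg=0$ and $\mathbb E_{Q'}g=d'_\pi(h-P_\pi h)=R'_\pi-R_\pi$. Lemma 1(1) gives $\|g\|_\infty\le C\tau$. Together with Jensen's inequality, it also gives
$$\mathbb E_Qg^2\le C\,d_\pi\big(h^2-(P_\pi h)^2\big)\le C\tau.$$
Write $Q'-Q=2\sqrt Q(\sqrt{Q'}-\sqrt Q)+(\sqrt{Q'}-\sqrt Q)^2$ and apply Cauchy–Schwarz. This yields $|R'_\pi-R_\pi|\le C(\sqrt\tau H+\tau H^2)$. The left side is also at most 1, so it is at most $C\sqrt\tau H$. Take expectations. ∎

**Proof of Proposition 2.** Put $x=\sum_j\lambda_jd_j$. Equations (1) say that $x$ has total mass one and that $\sum_j\lambda_j\mu_j(s,a)=x(s)\pi(a|s)$. Summing the stationarity equations of the $\mu_j$ with weights $\lambda_j$ gives $xP_\pi=x$, so $x=d_\pi$. For the converse, sum $\sum_j\lambda_j\mu_j=\mu_\pi$ over $a$ to get $x=d_\pi$, from which (1) follows. ∎

## Appendix B: Proof of Theorem 1

Put $\ell=\min\{n,k,S-2\}$, so that $m^*=n+\ell+1$.

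### B.1 Proof of Part (b)

We compare two environments through one linear system. States of $D$ on which they nearly agree enter this system once, and the other states of $D$ enter twice.

**Lemma 3.** Consider a line design, two environments $T,T'$, and a set $G$ of states with $n+|D\setminus G|\le m-1$. Suppose that $|d'_j(s)/d_j(s)-1|\le e\le1/2$ for all $j$ and $s\in G$. Then $|d'_\pi(u)/d_\pi(u)-1|\le Ce$ for all $u\in G$.

*Proof.* Define
$$x_j(s)=\frac{d_j(s)}{d_\pi(s)},\qquad K(s,u)=\frac{d_\pi(s)}{d_\pi(u)}\,[(P_b-P_\pi)Z_\pi](s,u).$$
By Lemma 1, $c\le x_j\le C$ and $|K|\le C$, and
$$x_j(u)=1+t_j\sum_{s\in D}x_j(s)K(s,u)\qquad\text{for every state }u. \tag{3}$$
The same statements hold with primes.

For $s\in G$, let $\rho(s)=d_\pi(s)/d'_\pi(s)$. Since $x'_j(s)=\rho(s)x_j(s)\,d'_j(s)/d_j(s)$, we have $c\le\rho(s)\le C$ and
$$x'_j(s)=\rho(s)x_j(s)+O(e)\qquad(s\in G). \tag{4}$$

Form the row vector $y_j=\big((x_j(s))_{s\in D},\,(x'_j(s))_{s\in D\setminus G}\big)$, of length $q=n+|D\setminus G|$. In the primed version of (3), use (4) to eliminate $x'_j(s)$ for $s\in D\cap G$. This gives
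$$y_j=\mathbf 1^\top+t_jy_jM+O(e),$$
where the $q\times q$ matrix $M$ has bounded entries and does not depend on $j$.

Fix $u\in G$. Expand both sides of (4) at $u$ using (3), and eliminate in the same way. We obtain
$$1-\rho(u)+t_jy_jg=O(e),$$
where the column vector $g$ is bounded and does not depend on $j$. Thus the matrix
$$F(t)=\begin{pmatrix}\mathrm{Id}-tM&tg\\-\mathbf 1^\top&1-\rho(u)\end{pmatrix}$$
satisfies $(y_j,1)F(t_j)=O(e)$. Replacing the last row of $F(t_j)$ by $(y_j,1)F(t_j)$ preserves the determinant. Hence $\det F(t_j)=O(e)$ for every $j$.

The polynomial $\det F(t)$ has degree at most $q\le m-1$. Lagrange interpolation at the fixed points $t_j$ gives $1-\rho(u)=\det F(0)=O(e)$. Since $\rho(u)\ge c$, the lemma follows. ∎

Let $T\in\mathcal M(k,\infty)$, let $T'$ be any communicating kernel, and put $\delta=\max_j\|d'_j-d_j\|_1$. Let $u_0$ maximize $d_\pi$, and fix $u\ne u_0$. Take $G$ to consist of $u_0$, $u$ and all states that are not rare in $T$. Then $|D\setminus G|\le\ell$.

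For $s\in G$ we have $d_j(s)\ge c\,d_\pi(u)$. This follows from Lemma 1(1) for $s\in\{u_0,u\}$, and from $d_j(s)\ge\kappa$ otherwise. Put $e=\delta/(c\,d_\pi(u))$.

- If $e\le1/2$, Lemma 3 gives $|d'_\pi(u)-d_\pi(u)|\le C\delta$.
- If $e>1/2$, then $d_\pi(u)\le C\delta$. By Lemma 1(1), also $d'_\pi(u)\le Cd'_1(u)\le C(d_1(u)+\delta)\le C\delta$.

Normalization handles $u_0$, so $\|d'_\pi-d_\pi\|_1\le C\delta$. With (2), this proves the upper bound.

For the lower bound, apply Lemma 2 with $\epsilon=1$ to kernels $T(s'|s,a)=\nu(s')$ with $\nu$ near uniform. ∎

### B.2 Proof of Part (a)

The upper bound is that of Proposition 1. For the lower bound, let $m\le n+\ell$. We construct a curve of environments along which the target value changes while the behavior distributions hardly change.

**The environments.** Choose $B\subseteq D$ with $|B|=\ell$, and a state $v\notin B$. For $s\in D$, choose a function $\phi_s$ from actions to $[-1,1]$ such that
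$$\sum_a\pi(a|s)\phi_s(a)=0,\qquad z_{js}:=\sum_a\pi_j(a|s)\phi_s(a)\ne0\quad\text{for all }j.$$
This is possible because the design is off-target, so each $j$ excludes only a proper subspace of the mean-zero functions. Put $\phi_s=0$ outside $D$.

The parameters are $\theta$, $(\alpha_s)$ and $(\beta_s)$, with $|\theta-\frac12|,|\alpha_s|,|\beta_s|<\frac1{20}$. Put $\theta_s=\theta$ for $s\ne v$, and $\theta_v=\frac12$. For $\epsilon\in(0,1]$, put $\epsilon_s=1$ on $B$ and $\epsilon_s=\epsilon$ elsewhere. From $(s,a)$, with $\phi=\phi_s(a)$, the chain

- jumps to $v$ with probability $\frac{\epsilon_s}2[\theta_s(1+\alpha_s\phi)+\beta_s\phi]$;
- jumps to a uniform state of $\mathcal S\setminus\{v\}$ with probability $\frac{\epsilon_s}2[(1-\theta_s)(1+\alpha_s\phi)-\beta_s\phi]$;
- stays at $s$ otherwise.

For a policy $\sigma$, let $z_s=\sum_a\sigma(a|s)\phi_s(a)$ and $\gamma_s=z_s/(1+\alpha_sz_s)$. Balancing the jumps into and out of each state shows that $d_\sigma$ is proportional to
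$$W(s)=\frac{\epsilon}{\epsilon_s}\cdot\frac{y_s}{1+\alpha_sz_s},$$
where
$$y_s=\frac1{S-1}\quad(s\ne v),\qquad y_v=\frac{\theta+\frac1{S-1}\sum_{s\ne v}\beta_s\gamma_s}{\frac12-\beta_v\gamma_v}. \tag{5}$$

Here $0.7<y_v<1.4$ and $\frac12<\sum_sW(s)<3$. Every state outside $B$ therefore has mass at least $1/(4S)$. Under $\pi$, every state moves to $v$ with probability at least $\epsilon/5$, so the mixing time is at most $8/\epsilon$. The environment lies in $\mathcal M(k,8/\epsilon)$.

Under $\pi$ all $z_s$ vanish, so
$$d_\pi(v)=\frac{2\theta}{2\theta+(S-1-\ell+\epsilon\ell)/(S-1)}. \tag{6}$$
Because $\ell\le S-2$, the $\theta$-derivative of (6) is bounded below uniformly in $\epsilon$.

**The curve.** Let $\Psi\in\mathbb R^m$ list the values of $y_v$ under $\pi_1,\dots,\pi_m$. It does not depend on $\epsilon$. We claim that there is a smooth curve of parameters, indexed by $\theta$, along which $\Psi$ and $(\alpha_s)_{s\notin B}$ are constant.

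For $s\in D$, let $\Gamma_s(\alpha)=\big(z_{js}/(1+\alpha z_{js})\big)_{j\le m}$, with derivative $\dot\Gamma_s$. Let $V_0\subset\mathbb R^m$ be a subspace that does not contain $\mathbf 1$. For all but finitely many $\alpha$:

1. $\Gamma_s(\alpha)\notin V_0$;
2. $V_0+\operatorname{span}\{\Gamma_s(\alpha),\dot\Gamma_s(\alpha)\}$ either contains $\mathbf 1$ or has dimension $\dim V_0+2$.

To see this, work modulo $V_0$. The curve $\Gamma_s$ is rational, and $\alpha\Gamma_s(\alpha)\to\mathbf 1\ne0$ as $\alpha\to\infty$, because every $z_{js}$ is nonzero. This proves property 1. Either $\Gamma_s$ and $\dot\Gamma_s$ are independent for all but finitely many $\alpha$, or they are always parallel. In the latter case $\Gamma_s$ has constant direction, which by the same limit is that of $\mathbf 1$. This proves property 2.

Now define
$$V=\operatorname{span}\big(\{\Gamma_s(\alpha_s):s\in D\setminus\{v\}\}\cup\{\dot\Gamma_s(\alpha_s):s\in B\}\big).$$
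Take an open box of admissible $(\alpha_s)$ on which $\dim(V+\mathbb R\mathbf 1)$ is maximal. Within it, choose the $\alpha_s$ one at a time using properties 1 and 2. At the end, either $\mathbf 1\in V$ or all the listed generators are independent.

Multiply row $j$ of the Jacobian of $\Psi$ by the denominator of $y_v$ under $\pi_j$. By (5), its columns become:

| Variable | Column |
|---|---|
| $\theta$ | $\mathbf 1$ |
| $\beta_s$, for $s\in D\setminus\{v\}$ | $\Gamma_s(\alpha_s)/(S-1)$ |
| $\alpha_s$, for $s\in B$ | $\beta_s\dot\Gamma_s(\alpha_s)/(S-1)$ |
| $\beta_v$, if $v\in D$ | the entrywise product of $\Psi$ and $\Gamma_v(\alpha_v)$ |

Take $\beta_v=0$, and take the other $\beta_s$ small and nonzero.

*Case $\mathbf 1\in V$.* Vary only the variables in the first three rows. The Jacobian has locally constant rank $\dim(V+\mathbb R\mathbf 1)$, and its kernel contains a vector with nonzero $\theta$-component. The constant rank theorem gives the curve.

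*Case $\mathbf 1\notin V$.* Then
$$|D\setminus\{v\}|+\ell=\dim V\le m-1\le n+\ell-1.$$
This forces $v\in D$ and $\dim V=m-1$. By property 1, we may choose $\alpha_v$ with $\Gamma_v(\alpha_v)\notin V$. As $\beta\to0$, $\Psi$ tends to $2\theta\mathbf 1$. So for small $\beta$, the columns other than that of $\theta$ span $\mathbb R^m$. The implicit function theorem gives the curve.

**The risk.** Along the curve, under every behavior policy, $W(s)$ is constant for $s\notin B$. The rows of $T$ at these states have entries at least $c\epsilon$ and derivatives $O(\epsilon)$.

For $s\in B$, the weight $W(s)$ is $\epsilon$ times a smooth positive function that does not depend on $\epsilon$. The rows of $T$ at these states are smooth, positive and independent of $\epsilon$. In particular, $\sum_sW(s)$ has derivative $O(\epsilon)$.

Every outcome $(j,s,a,s')$ therefore has probability at least $c\epsilon$ and derivative $O(\epsilon)$. Apply Lemma 2 and (6) with $\epsilon=8/\tau$, or with $\epsilon=1/N$ if $\tau=\infty$. ∎

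## Appendix C: Proof of Theorem 2

The upper bound is Proposition 1, and the case $m=1$ is Theorem 1(a). Let $m\ge2$.

Use the environments of Appendix B.2 with $B=\emptyset$ and $\alpha=0$. Take distinct $u,v\in D$, and set $\beta_s=0$ at all other states. Scale $\phi_u$ and $\phi_v$ so that both have the same mean $\zeta>0$ under $b$. Put $\beta_1=\zeta\beta_u/(S-1)$ and $\beta_2=\zeta\beta_v$.

By (5), the mass of $v$ under $(1-t)\pi+tb$ is
$$f(t)=\frac{\theta+\beta_1t}{\theta+\frac12+(\beta_1-\beta_2)t}=:\frac{f_0+f_1t}{1+f_2t},$$
and every other state has mass $(1-f(t))/(S-1)$. The numbers $(f_0,f_1,f_2)$ are smooth coordinates on this family, and $d_\pi(v)=f_0$. The pooled law of $(s,a)$ depends on them only through
$$\Phi=\Big(\sum_jw_jf(t_j),\ \sum_jw_jt_jf(t_j)\Big).$$

Choose a point with $\beta_1=\beta_2\ne0$, so that $f_2=0$ and $f_1\ne0$. The partial derivatives of $f$ there are $1$, $t$ and $-t(f_0+f_1t)$. They form a basis of the polynomials of degree at most two. Since $m\ge2$, the map $\Phi$ has rank two.

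The kernel of its derivative corresponds to a nonzero polynomial $q$ of degree at most two with
$$\sum_jw_jq(t_j)=\sum_jw_jt_jq(t_j)=0.$$
Suppose that $q(0)=0$. Then $q(t)=t\,q_1(t)$ with $q_1$ affine, and these equations give $\sum_jw_jt_jq_1(t_j)^2=0$. As all $t_j>0$ and $m\ge2$, this forces $q=0$, a contradiction.

Hence $q(0)\ne0$, and the level curve of $\Phi$ can be indexed by $f_0$. Along it the pooled law of $(s,a)$ is constant, while $T$ has entries at least $c\epsilon$ and derivatives $O(\epsilon)$. These environments lie in $\mathcal M(0,8/\epsilon)$. Apply Lemma 2 as before. ∎

## Appendix D: Proof of Theorem 3

**Part (a).** Let $T\in\mathcal M(k,\infty)$, let $T'$ be communicating, and put $\delta=\max_j\|d'_j-d_j\|_1$. By (2), it suffices to prove
$$\|d'_\pi-d_\pi\|_1\le51L(11L^2)^{2k}\delta/\kappa^3. \tag{7}$$
This is trivial if $\delta>\kappa/2$, so assume $\delta\le\kappa/2$.

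Let $B$ be the set of states of $D$ that are rare in $T$. Let $\eta_t$ equal $(1-t)\pi+tb$ on $B$ and $\pi$ elsewhere. We first control the stationary distributions of the $\eta_{t_i}$, and then interpolate to $\eta_0=\pi$.

*Step 1.* Fix $i$, and write $\sigma=\sigma_i$ and $\eta=\eta_{t_i}$. Define
$$M=(P_\eta-P_\sigma)Z_\sigma,\qquad M^*=(P_\eta-P_\sigma)Z_\eta.$$
Both matrices vanish outside the rows in $D\setminus B$. Lemma 1(2) gives $d_\eta(\mathrm{Id}-M)=d_\sigma$. From $Z_\eta-Z_\sigma=Z_\sigma(Z_\sigma^{-1}-Z_\eta^{-1})Z_\eta$ and $M\mathbf 1=0$, we get $M^*-M=MM^*$. Thus $(\mathrm{Id}-M)^{-1}=\mathrm{Id}+M^*$.

For $s\in D\setminus B$, Lemma 1(1) gives $d_\eta(s)\ge L^{-2k}\kappa$. By Lemma 1(3), every row of $\mathrm{Id}+M^*$ has $\ell_1$ norm at most $3L^{2k+1}/\kappa$.

The nonzero rows of $M$ are determined by the behavior distributions. Indeed, Lemma 1(2) applied to $\sigma^s=\sigma_i^s$ gives
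$$M(s,\cdot)=\frac{2(d_{\sigma^s}-d_\sigma)}{d_{\sigma^s}(s)}\qquad(s\in D\setminus B). \tag{8}$$
The denominator is at least $\kappa$ in $T$ and at least $\kappa/2$ in $T'$. So each row of $M'-M$ has $\ell_1$ norm at most $16\delta/\kappa^2$. The identity
$$(d'_\eta-d_\eta)(\mathrm{Id}-M)=d'_\sigma-d_\sigma+d'_\eta(M'-M)$$
now yields
$$\|d'_\eta-d_\eta\|_1\le51L^{2k+1}\delta/\kappa^3. \tag{9}$$

*Step 2.* By the tree theorem, $d_{\eta_t}=p(t)/q(t)$ for a vector polynomial $p$ and a scalar polynomial $q$, both of degree at most $k$. Normalize $q(0)=1$. Lemma 1(1) gives $0<q\le L^k$ on $[0,1]$. Define $p',q'$ likewise for $T'$.

The polynomial $q'p-qp'$ has degree at most $2k$ and equals $d_\pi-d'_\pi$ at zero. At each $t_i$, its norm is at most $L^{2k}$ times the bound (9). For $k\ge1$, the Lagrange coefficients at zero have absolute sum at most
$$\sum_{i=0}^{2k}\frac{(4k)^{2k}}{i!\,(2k-i)!}=\frac{(8k)^{2k}}{(2k)!}\le11^{2k}.$$
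This proves (7) for $k\ge1$. For $k=0$, (9) is already (7).

*The linear program.* Let $k=0$. Form $\tilde M$ from (8) using the $\tilde d_j$, and minimize $\|x(\mathrm{Id}-\tilde M)-\tilde d_\sigma\|_1$ over probability vectors $x$. If a denominator vanishes, take any $x$. Report $xr_\pi$.

Put $\tilde\delta=\max_j\|\tilde d_j-d_j\|_1$. If $\tilde\delta\le\kappa/2$, the objective is everywhere within $17\tilde\delta/\kappa^2$ of $\|x(\mathrm{Id}-M)-d_\sigma\|_1$, which vanishes at $d_\pi$. The minimizer therefore satisfies $\|x-d_\pi\|_1\le102L\tilde\delta/\kappa^3$. This bound is trivial if $\tilde\delta>\kappa/2$. Finally, $\mathbb E\tilde\delta\le m\sqrt{S/N}$.

**Part (b).** Take states $u,v$ and $D=\{g_1,\dots,g_k\}$. The chain moves $u\to v$ and $v\to u$ with probability $\epsilon2^{-k}$ each, and $u\to g_1$ with probability $\epsilon$. Otherwise it stays at $u$ or $v$.

At each $g_i$, action 0 leads to $u$. Action 1 leads to $g_{i+1}$, except that at $g_k$ it leads to $v$ with probability $x\in[0,1]$ and to $u$ otherwise. Balance at $v$ gives
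$$\frac{d_\sigma(v)}{d_\sigma(u)}=1+x\prod_{i=1}^k2\sigma(1|g_i).$$
Also $d_\sigma(g_i)\le\epsilon$, so for small $\epsilon$ only the $g_i$ can be rare.

The product equals 1 under $\pi$ and is at most $(7/8)^k$ under each $\pi_j$. Fix $N$ and let $\epsilon\to0$. In the limit, every observation has $s'=s\in\{u,v\}$. The limiting sample laws for $x$ and for $0$ have KL divergence at most $Nx^2(7/8)^{2k}$, while the limiting values of $d_\pi(v)$ differ by at least $x/6$.

Total variation distance is continuous on a finite sample space. Le Cam's bound with $x=\frac12\min\{1,(8/7)^k/\sqrt N\}$ and sufficiently small $\epsilon$ completes the proof. ∎

## Appendix E: Proof of Theorem 4

**Part (a).** For a nonempty set $I$ of policies, let $E_s=\operatorname{span}\{\sigma(\cdot|s):\sigma\in I\}$. Let $V_I$ be the space of signed measures $\mu$ such that $\mu(s,\cdot)\in E_s$ for every $s$ and
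$$\sum_a\mu(s',a)=\sum_{s,a}\mu(s,a)T(s'|s,a)\qquad\text{for every }s'.$$
These balance equations have rank at most $S-1$, since their sum is an identity. By irreducibility, they already have rank $S-1$ on the measures $x(s)\sigma(a|s)$ for one $\sigma\in I$. Hence
$$\dim V_I=\sum_s\dim E_s-(S-1)=\operatorname{dof}(I).$$
Since $\mu_\sigma\in V_I$ for $\sigma\in I$, every set with independent occupancy measures is sparse.

For the converse, note that occupancy measures are rational functions of $T$. Outside a null set, $T_0$ is strictly positive and the rank of every subfamily is constant near $T_0$. Let $I$ be a minimal dependent set at such a $T_0$. We show that $|I|=\operatorname{dof}(I)+1$.

The relation $\sum_{\sigma\in I}\lambda_\sigma\mu_\sigma=0$ is unique up to scale and has no zero coefficient. It extends smoothly to kernels near $T_0$. Fix a function $g(s,a)$ orthogonal to all the $\mu_\sigma$, $\sigma\in I$, at $T_0$. Fix a state $s_0$, and let $h_\sigma$ solve the Poisson equation
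$$h_\sigma(s)-P_\sigma h_\sigma(s)=\sum_a\sigma(a|s)g(s,a),\qquad h_\sigma(s_0)=0.$$

Perturb $T_0(\cdot|s,a)$ by moving mass from $s_0$ to $s'$. Differentiating stationarity gives $\dot d_\sigma(\mathrm{Id}-P_\sigma)=d_\sigma\dot P_\sigma$. So the derivative of $\langle\mu_\sigma,g\rangle$ is $\mu_\sigma(s,a)h_\sigma(s')$.

Now differentiate $\sum_\sigma\lambda_\sigma\langle\mu_\sigma,g\rangle=0$. The terms containing $\dot\lambda_\sigma$ vanish by the choice of $g$, leaving
$$\sum_{\sigma\in I}\lambda_\sigma h_\sigma(s')\,\mu_\sigma(s,a)=0\qquad\text{for all }s,a,s'.$$
For each $s'$, this is another linear relation among the $\mu_\sigma$. By uniqueness, $h_\sigma(s')$ does not depend on $\sigma$.

Call the common function $h$. The Poisson equations say that $g(s,\cdot)-h(s)+T_0h(s,\cdot)$ is orthogonal to $E_s$ for every $s$. By the balance equations, $g$ is then orthogonal to $V_I$. As $g$ was arbitrary, the $\mu_\sigma$ span $V_I$. Hence $|I|-1=\operatorname{dof}(I)$, and $I$ is not sparse.

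Finally, $\mu_\pi$ lies in the span of the $\mu_j$ exactly when adding it to some independent subfamily creates a dependence. This is $(\star)$.

**Part (b).** Slowing a kernel does not change its stationary distributions.

Suppose that $(\star)$ holds, with sparse set $J$. Near $T_0$, the $\mu_j$ with $\pi_j\in J$ are independent and their span contains $\mu_\pi$. By Proposition 2, the linear system (1) restricted to $J$ has exactly one solution, so it has full column rank.

Its least-squares solution $\lambda$, and hence $\sum_j\lambda_jd_j$, is a Lipschitz function of $(d_j)$ on a closed ball around their value at $T_0$. Take $U$ small enough that the true $(d_j)$ stays in this ball. Project $(\tilde d_j)$ onto the ball and evaluate this function. The resulting estimate of $d_\pi$ has expected error $O(N^{-1/2})$.

For the matching lower bound, take a smooth curve through $T_0$ in $U$ along which some $d_\pi(v)$ has nonzero derivative. The curve (10) below with $g\equiv1$ is one. Lemma 2 gives $c\min\{1,(\epsilon N)^{-1/2}\}$ only when the $d_j$ are nearly fixed, so we bound the divergence directly. The law of $(j,s,a)$ is smooth, positive and independent of $\epsilon$, and contributes $O(x^2)$ to the KL divergence of one observation. The conditional law of $s'$ contributes $O(\epsilon x^2)$. Le Cam's bound gives $cN^{-1/2}$.

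Suppose now that $(\star)$ fails. At $T_0$, choose $g$ with $\langle\mu_j,g\rangle=0$ for all $j$ and $\langle\mu_\pi,g\rangle=1$. Take a nonzero row vector $\xi$ with $\xi\mathbf 1=0$, and put
$$T_x(s'|s,a)=T_0(s'|s,a)+x\,g(s,a)\,\xi(s'). \tag{10}$$
Every $d_j$ remains stationary along this curve, while $d_\pi$ has derivative $\xi Z_\pi\ne0$ at $x=0$. Lemma 2, applied to the slowed kernels, gives the lower bound.

For the upper bound, take $U$ small enough that its kernels are bounded away from zero. Every slowed kernel then has mixing time $O(1/\epsilon)$, and Proposition 1 with $k=S$ applies. ∎
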